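# The diameter of the set of near optimal configurations in Gaussian spin glasses of bounded connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ising spin glasses with independent centred Gaussian couplings, in zero field or in a centred Gaussian field, on arbitrary graphs and hypergraphs of bounded connectivity. We prove that three quantities coincide in the thermodynamic limit, taken along a subsequence if necessary. They are the overlap measured by an infinitesimal repulsive $\varepsilon$-coupling, the smallest overlap between configurations having the ground state energy density, and the overlap between the ground states before and after an infinitesimal random change of the disorder. Replica symmetry is not assumed. The main step is a proof of disorder chaos for all near optimal configurations at once, with exponentially small failure probability. For the zero field Edwards–Anderson model in any dimension, the common value is the mean link overlap of two ground states drawn independently from the metastate.

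## I. Introduction

How far from the solution of a random optimization problem can one go without changing the energy density? When one cannot move at all, the problem has the *asymptotic essential uniqueness* (AEU) property of Aldous [1]. The usual probe is the $\varepsilon$-coupling method: one penalizes the overlap with the ground state and optimizes again [2–5].

Pagnani, Parisi and Ratiéville [6] treated this method analytically, at the replica symmetric level. For a spin glass on the Bethe lattice in a weak field, they found that the overlap does not return to 1 when the penalty is removed, and they used this to locate the de Almeida–Thouless point. At positive temperature they used a different test, based on two copies that do not interact. They closed by asking for an extension of the method to problems without AEU, and for the distances between clusters of low energy configurations.

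Here we determine what an infinitesimal $\varepsilon$-coupling measures, with or without AEU. Our setting is that of centred Gaussian disorder on any graph of bounded connectivity. Let $q(\rho)$ be the limiting mean overlap between the ground states of two samples whose disorders have correlation $\rho$, and let $q_0=\lim_{\rho\uparrow1}q(\rho)$. Theorem 2 gives a precise form to the identity

$$
\text{overlap under $\varepsilon$-coupling as }\varepsilon\downarrow0\;=\;\text{smallest overlap between near optimal configurations}\;=\;q_0 .
$$

A perturbation designed to escape from the ground state therefore goes no farther than a blind random one. In particular AEU is equivalent to stability under noise.

One of the two inequalities follows a known idea. Chatterjee [7] showed that chaos produces many distant valleys, and this was sharpened in [8, 9]. The difficulty is to prove that *no other valley lies farther away*. For fully connected even $p$-spin models, exponential overlap bounds of this type come from the Parisi formula [9, 10], which is not available on a general graph. For sparse graphs, chaos of the site overlap in zero field is known in mean square [11–13]. Such estimates do not control all near optimal configurations. On $\mathbb Z^d$, Arguin, Newman and Stein [14] showed that a strong absence of chaos excludes incongruent ground states. To our knowledge, the identity above and the exponential chaos behind it (Theorem 1) are new for the Bethe lattice and for the Edwards–Anderson model.

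We borrow two ideas. The couplings with a prescribed ground state form a convex set, a fact that Eldan [15] used to prove chaos for $p$-spin models. Gauge transformed disorder also appears in [16]. Secondly, the *mean* overlap at weak noise can be controlled from strong noise by log-convexity [7, 15]. Lemma 3 is a counterpart of this principle for extreme overlaps. The Gaussian form of the field matters in our proofs, and the uniform nonzero field of [6] is not covered.

Section II defines the model. Section III proves chaos for two systems with correlated couplings. Section IV treats two repelling systems, proves the main result, and applies it to the Bethe lattice and to finite dimension. Section V deals with positive temperature, and Sec. VI concludes.

## II. The Gaussian spin glass of bounded connectivity

### A. The model

Fix an integer $\Delta\ge2$ and $\lambda\in(0,1]$. A *model* consists of finitely many spins $\sigma_i=\pm1$, a family $\mathcal A$ of $M$ nonempty sets of spins, and strengths $\lambda_a\in[\lambda,1]$. Each set contains at most $\Delta$ spins, and each spin belongs to at most $\Delta$ sets. On a graph, $\mathcal A$ consists of the edges, together with the single sites if there is a field.

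Put $x_a=\prod_{i\in a}\sigma_i$. The vectors $x=(x_a)$ form a group $X$ under coordinatewise multiplication, and we call them configurations. The Hamiltonian is

$$
H_J(x)=-\sum_{a\in\mathcal A}\lambda_aJ_ax_a ,
$$

with independent standard Gaussians $J_a$. Its minimizer $x^*(J)\in X$ is almost surely unique, and $x^*(zJ)=z\,x^*(J)$ for $z\in X$. The excess energy density and the near optimal set are

$$
e_J(x)=\frac{H_J(x)-\min H_J}{M},\qquad \mathcal N_\eta(J)=\{x\in X: e_J(x)\le\eta\}.
$$

Given deterministic weights $w_a\in[0,1]$, the overlap is the bilinear form

$$
Q(x,y)=\frac1M\sum_a w_ax_ay_a .
$$

Up to normalization this includes the link overlap and, when there is a field, the site overlap. We write $|v|$ for the Euclidean norm and $\|v\|=M^{-1}\sum_a|v_a|$. For $x,y,z\in X$,

$$
|Q(x,y)-Q(z,y)|\le\|x-z\|,\qquad |e_J(x)-e_{J'}(x)|\le2\|J-J'\|\le\frac{2|J-J'|}{\sqrt M}. \tag{1}
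$$

### B. The $\varepsilon$-coupling and the random perturbation

For $\varepsilon>0$, let $x^\varepsilon$ be a minimizer of

$$
y\mapsto H_J(y)+\varepsilon M\,Q(x^*(J),y).
$$

For $\rho\in[0,1]^{\mathcal A}$, we call $(J,J')$ *$\rho$-correlated* if the pairs $(J_a,J'_a)$ are independent, each a Gaussian pair with standard marginals and correlation $\rho_a$. A number $\rho$ stands for the constant vector. Expanding $x^*_a$ in orthonormal Hermite polynomials, with coefficients $\hat x_a(\alpha)$, gives

$$
q_M(\rho):=\mathbb E\,Q\big(x^*(J),x^*(J')\big)=\frac1M\sum_aw_a\sum_\alpha\hat x_a(\alpha)^2\prod_b\rho_b^{\alpha_b}. \tag{2}
$$

Hence $q_M$ is nondecreasing in every $\rho_b$.

An event is *rare* if its probability is at most $e^{-cM}$ whenever $M\ge M_0$. The constants $c>0$ and $M_0$, like the tolerances $\eta$ below, may depend on $\Delta$, $\lambda$ and the numerical parameters of the statement. They do not depend on the model, on the weights, or on the vector $\rho$ within its stated range. In statements about a fixed sequence of models they may depend on the sequence.

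### C. Two standard estimates

**(A)** Suppose a probability measure on a convex subset of $\mathbb R^n$ has density $e^{-V}$ with $\nabla^2V\ge\kappa I$. Then every $\ell$-Lipschitz function $f$ satisfies $\mathbb E e^{t(f-\mathbb Ef)}\le e^{t^2\ell^2/2\kappa}$ for all real $t$ [17].

**(B)** Consider a strictly positive measure on finitely many spins. Let $C$ be a symmetric nonnegative matrix with row sums less than 1. Suppose $C_{ij}$ bounds the change in total variation of the conditional law of spin $i$ when spin $j$ is flipped. Then

$$
\operatorname{Var}f\le\tfrac14\sum_{i,j}\delta_if\,(I-C)^{-1}_{ij}\,\delta_jf,
$$

where $\delta_if$ is the largest change of $f$ under a flip of spin $i$ [18].

We apply (B) to the measure proportional to $e^{b\cdot x}$, with $\max_a|b_a|\le1/(2\Delta^2)$. One may take $C_{ij}=\sum_{a\ni i,j}|b_a|$ for $i\neq j$, and the row sums are then at most $1/2$. For $f=v\cdot x$ we have $\sum_i(\delta_if)^2\le4\Delta^2|v|^2$. Therefore $\Lambda(b)=\log\sum_{x\in X}e^{b\cdot x}$ satisfies

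$$
0\le\nabla^2\Lambda(b)\le2\Delta^2I\qquad\text{if }\max_a|b_a|\le\frac1{2\Delta^2}. \tag{3}
$$

## III. Two systems with correlated couplings

In this section $(J,J')$ is $\rho$-correlated, with $\rho\in[0,r]^{\mathcal A}$ and $0<r<1$. Let $\operatorname{osc}_\eta(J,J')$ be the maximum minus the minimum of $Q$ on $\mathcal N_\eta(J)\times\mathcal N_\eta(J')$, and set

$$
\omega(r)=\inf\big\{v>0:\ \text{for some }\eta>0\text{ the event }\operatorname{osc}_\eta(J,J')>v\text{ is rare}\big\}.
$$

By our convention this is a statement about all models, weights and $\rho\in[0,r]^{\mathcal A}$ at once. We shall prove that $\omega(r)=0$.

### A. From the ground state to near optimal configurations

The first lemma uses an *attractive* coupling to turn a near optimal configuration into a ground state, at a small cost in probability.

**Lemma 1.** *Let $\Phi(x,J')$ be measurable, with $|\Phi(x,J')-\Phi(z,J')|\le\|x-z\|$. For $0<s\le1$ and $u\in\mathbb R$,*

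$$
\mathbb P\Big(\max_{x\in\mathcal N_{\lambda s^2}(J)}\Phi(x,J')>u+s\Big)\le e^{2sM/(1-r^2)}\;\mathbb P\big(\Phi(x^*(J),J')>u\big)^{1/2}.
$$

*In particular, suppose the event on the right is rare and $u'>u$. Then $\{\max_{x\in\mathcal N_\eta(J)}\Phi(x,J')>u'\}$ is rare for some $\eta>0$.*

*Proof.* Let $x\in\mathcal N_{\lambda s^2}(J)$, and let $z$ minimize $H_{J+sx}$. Comparing $z$ with $x$ gives

$$
s\sum_a\lambda_a(1-x_az_a)\le H_J(x)-H_J(z)\le\lambda s^2M,
$$

so $\|x-z\|\le s$. Moreover $z$ minimizes $H_{J+sz}$, because

$$
H_{J+sz}(y)-H_{J+sx}(y)=-s\sum_a\lambda_a(z_a-x_a)y_a
$$

is smallest at $y=z$. The probability on the left in the lemma is thus at most

$$
\sum_{z\in X}\mathbb P\big(x^*(J+sz)=z,\ \Phi(z,J')>u\big). \tag{4}
$$

Given $J'$, the variables $g_a=(J_a-\rho_aJ'_a)/\sqrt{1-\rho_a^2}$ are independent standard Gaussians. The conditional law of $J+sz$ has, relative to that of $J$, the density

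$$
\exp\sum_a\Big(\frac{sz_ag_a}{\sqrt{1-\rho_a^2}}-\frac{s^2}{2(1-\rho_a^2)}\Big)\le G:=\exp\Big(\frac{s}{\sqrt{1-r^2}}\sum_a|g_a|\Big).
$$

Since $G$ does not depend on $z$, the sum (4) is at most $\mathbb E\big[G\,\mathbf 1\{\Phi(x^*(J),J')>u\}\big]$. We conclude by the Cauchy–Schwarz inequality and the bound $\mathbb Ee^{t|g_a|}\le e^{t+t^2/2}$ for $t\ge0$. For the last assertion, take $s$ small. ∎

### B. Weak correlation

**Lemma 2.** *There is $r_0>0$, depending only on $\Delta$, such that $\omega(r)\le20\Delta^2\exp(-r^{-1/2}/8)$ for $r\le r_0$.*

*Proof.* We gauge each system by its own ground state:

$$
K=J\,x^*(J),\qquad K'=J'x^*(J'),\qquad D=x^*(J)\,x^*(J').
$$

The overlap of the two ground states is $w\cdot D/M$. Let $\mathcal C$ be the convex cone of couplings for which $\mathbf 1=(1,\dots,1)$ is a ground state, and put $\theta_a=\rho_a/(1-\rho_a^2)\le2r$. Since $J_aJ'_a=K_aK'_aD_a$, the law $\mu$ of $(K,K',D)$ has a density on $\mathcal C\times\mathcal C\times X$ proportional to

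$$
\exp\Big(-\sum_a\frac{K_a^2+K_a'^2}{2(1-\rho_a^2)}+\sum_a\theta_aK_aK'_aD_a\Big). \tag{5}
$$

*Truncation.* Put $R=r^{-1/4}$. Choose an odd $C^2$ function $\chi$, equal to the identity on $[-R,R]$, with $0\le\chi'\le1$, $|\chi|\le2R$ and $|\chi''|\le1/R$. Let $\tilde\mu$ be the probability measure obtained from (5) by replacing $\theta_aK_aK'_a$ with $b_a=\theta_a\chi(K_a)\chi(K'_a)$. As a function of its two variables, $b_a$ satisfies

$$
|b_a|\le8\sqrt r,\qquad|\nabla b_a|^2\le32r^{3/2},\qquad\|\nabla^2b_a\|_{\rm op}\le6r .
$$

We take $r_0$ so small that $8\sqrt r\le1/(4\Delta^2)$ and $64\Delta^2r^{3/2}+6r\le1/2$.

*Concentration under $\tilde\mu$.* After summing over $D$, the density of $(K,K')$ on $\mathcal C\times\mathcal C$ is proportional to the Gaussian factor in (5) times $e^{\Lambda(b)}$. Different $b_a$ involve different variables, and $|\partial_a\Lambda|\le1$. By (3), the Hessian of $\Lambda(b)$ in $(K,K')$ is therefore at most $(64\Delta^2r^{3/2}+6r)I\le I/2$. So (A) applies with $\kappa=1/2$.

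Again by (3), the function $f=w\cdot\nabla\Lambda(b)$ is $2\Delta^2\sqrt M$-Lipschitz in $(K,K')$. For $|t|\le1/(4\Delta^2)$ we also have

$$
\mathbb E_{\tilde\mu}\big[e^{t\,w\cdot D}\mid K,K'\big]=e^{\Lambda(b+tw)-\Lambda(b)}\le e^{tf+\Delta^2t^2M}.
$$

Set $\bar q=\mathbb E_{\tilde\mu}f/M$. Together with (A), this gives $\mathbb E_{\tilde\mu}e^{t(w\cdot D-\bar qM)}\le e^{5\Delta^4t^2M}$. Let $B_u=\{|w\cdot D/M-\bar q|>u\}$ with $0<u\le1$. Choosing $t=\pm u/(10\Delta^4)$, we obtain

$$
\tilde\mu(B_u)\le2e^{-u^2M/(20\Delta^4)}. \tag{6}
$$

*Removal of the truncation.* We have $d\tilde\mu/d\mu=e^Y/\mathbb E_\mu e^Y$, where $Y=\sum_a(b_a-\theta_aK_aK'_a)D_a$. Put $\psi(t)=t^2\mathbf 1\{|t|>R\}$. Since $|K_a|=|J_a|$ and $|K'_a|=|J'_a|$,

$$
|Y|\le W:=2r\sum_a\big(\psi(J_a)+\psi(J'_a)\big).
$$

Let $g$ be a standard Gaussian. By Cauchy–Schwarz and $4r\le1/4$,

$$
\mathbb Ee^W\le\big(1+\mathbb E[e^{g^2/4}\mathbf 1\{|g|>R\}]\big)^M\le\exp\big(\sqrt2\,e^{-R^2/4}M\big).
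$$

Another application of Cauchy–Schwarz gives

$$
\mu(B_u)\le\big(\mathbb E_\mu[\mathbf 1_{B_u}e^Y]\;\mathbb E_\mu e^{-Y}\big)^{1/2}\le\tilde\mu(B_u)^{1/2}\,\mathbb Ee^W .
$$

Take $u=10\Delta^2e^{-R^2/8}$, which is at most 1 after decreasing $r_0$. By (6), $\mu(B_u)\le\sqrt2\exp(-e^{-R^2/4}M)$, so $B_u$ is rare.

*Near optimal configurations.* Apply Lemma 1 to $|Q(x,x^*(J'))-\bar q|$, obtaining some $\eta>0$. Then apply it, with the two systems exchanged, to $\max_{x\in\mathcal N_\eta(J)}|Q(x,y)-\bar q|$. For any $u'>u$ this yields $\eta'>0$ such that, outside a rare event, $|Q-\bar q|\le u'$ on $\mathcal N_{\eta'}(J)\times\mathcal N_{\eta'}(J')$. Hence $\omega(r)\le2u$. ∎

### C. Iteration

**Lemma 3.** *For $0<r<1$ we have $\omega(r)^2\le8\,\omega(r^2)$.*

*Proof.* Take $v>\omega(r^2)$ and a corresponding $\eta$. Let $u>\sqrt{2v}$, and choose an integer $n$ with $u^2>2v+4/n$. Define

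$$
\Psi(x,J')=\max_{y,\tilde y\in\mathcal N_\eta(J')}Q(x,y-\tilde y).
$$

Let $J^1,\dots,J^n$ be conditionally independent given $J$, each $\rho$-correlated with $J$. Any two of them have correlations $\rho_a^2\le r^2$.

Suppose that $\Psi(x^*(J),J^i)>u$ for every $i$. Let $z^i=y^i-\tilde y^i$ attain these maxima, and let $\bar z$ be their average. The form $Q$ is positive semidefinite and $Q(x^*,x^*)\le1$, so

$$
u^2<Q(x^*(J),\bar z)^2\le Q(\bar z,\bar z)=\frac1{n^2}\sum_{i,j}Q(z^i,z^j).
$$

The diagonal terms are at most 4. For $i\ne j$, expanding the two differences gives $Q(z^i,z^j)\le2\operatorname{osc}_\eta(J^i,J^j)$. By the choice of $n$, some pair must have oscillation greater than $v$. Jensen's inequality now gives

$$
\mathbb P\big(\Psi(x^*(J),J')>u\big)^n\le\mathbb P\big(\Psi(x^*(J),J^i)>u\text{ for all }i\big)\le n^2\,\mathbb P\big(\operatorname{osc}_\eta(J^1,J^2)>v\big).
$$

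Since $n$ is fixed, the event $\Psi(x^*(J),J')>u$ is rare.

Let $u'>u$ and apply Lemma 1 to $\Psi/2$. For some $\eta'\le\eta$, outside a rare event, changing $y$ moves $Q(x,y)$ by at most $u'$ on $\mathcal N_{\eta'}(J)\times\mathcal N_{\eta'}(J')$. By symmetry the same holds for changing $x$. Thus $\omega(r)\le2u'$. Finally let $u'\downarrow\sqrt{2v}$ and $v\downarrow\omega(r^2)$. ∎

### D. Chaos for all near optimal configurations

**Theorem 1.** *For every $r<1$ and $\delta>0$ there is $\eta>0$ with the following property. For every model of Sec. II and every $\rho\in[0,r]^{\mathcal A}$, outside a rare event,*

$$
|Q(x,y)-q_M(\rho)|\le\delta\qquad\text{for all }x\in\mathcal N_\eta(J),\ y\in\mathcal N_\eta(J').
$$

*Proof.* Let $n$ be a large power of 2. Lemmas 3 and 2 give

$$
\frac{\omega(r)}8\le\Big(\frac{\omega(r^n)}8\Big)^{1/n}\le(3\Delta^2)^{1/n}\exp\Big(-\frac{r^{-n/2}}{8n}\Big).
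$$

The right side tends to zero, so $\omega(r)=0$.

It remains to locate the common value of the overlaps. Introduce

$$
\Gamma_\varepsilon(J,J')=\min_{x,y\in X}\Big\{Q(x,y)+\frac{e_J(x)+e_{J'}(y)}{\varepsilon}\Big\}. \tag{7}
$$

Since $|Q|\le1$, the minimizers have excess energy at most $2\varepsilon$. Hence

$$
\min_{\mathcal N_{2\varepsilon}(J)\times\mathcal N_{2\varepsilon}(J')}Q\ \le\ \Gamma_\varepsilon\ \le\ Q\big(x^*(J),x^*(J')\big). \tag{8}
$$

By (1), $\Gamma_\varepsilon$ is a Lipschitz function of independent standard Gaussians, with constant $O(\varepsilon^{-1}M^{-1/2})$. By (A),

$$
\{|\Gamma_\varepsilon-\mathbb E\Gamma_\varepsilon|>\delta\}\ \text{ is rare, uniformly in }\rho\in[0,1]^{\mathcal A}. \tag{9}
$$

Choose $\eta$ such that $\operatorname{osc}_\eta>\delta$ is rare, and put $\varepsilon=\eta/2$. By (8), outside a rare event every overlap on $\mathcal N_\eta(J)\times\mathcal N_\eta(J')$ is within $\delta$ of $\Gamma_\varepsilon$. Applying this to the ground states and taking expectations, we get for large $M$

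$$
|\mathbb E\Gamma_\varepsilon-q_M(\rho)|\le2\delta. \tag{10}
$$

Together with (9), this proves the theorem with $4\delta$ in place of $\delta$. ∎

## IV. Two repelling systems

### A. The effect of decorrelating the couplings

Theorem 1 says nothing about $\rho=1$, where the overlap between near optimal configurations need not be constant. We reach this case through an inequality: on average, two systems avoid each other more easily when their couplings are less correlated.

**Lemma 4.** *For $0\le t\le\lambda^2$, let $(J,J')$ have correlations $\rho_a(t)=1-tw_a/\lambda_a^2$. For every $\varepsilon>0$, $\mathbb E\Gamma_\varepsilon(J,J')$ is nonincreasing in $t$.*

*Proof.* For $\beta>0$ consider the probability measure

$$
\nu(x,y)=Z^{-1}\exp\big(-\beta[H_J(x)+H_{J'}(y)+\varepsilon MQ(x,y)]\big),
$$

with marginals $\nu_1$ and $\nu_2$. The function $\log[\nu/(\nu_1\nu_2)]$ equals $-\beta\varepsilon MQ(x,y)$ plus a function of $x$ and a function of $y$. The last two have the same mean under $\nu$ and under $\nu_1\otimes\nu_2$. Therefore

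$$
-\beta\varepsilon\sum_aw_a\operatorname{Cov}_\nu(x_a,y_a)=\sum_{x,y}(\nu-\nu_1\nu_2)\log\frac{\nu}{\nu_1\nu_2}\ \ge0,
$$

since every term of the last sum is nonnegative. Gaussian integration by parts gives

$$
\frac{d}{dt}\mathbb E\log Z=\sum_a\rho_a'(t)\,\mathbb E\frac{\partial^2\log Z}{\partial J_a\,\partial J'_a}=-\beta^2\,\mathbb E\sum_aw_a\operatorname{Cov}_\nu(x_a,y_a)\ \ge0 .
$$

As $\beta\to\infty$, the quantity $-\beta^{-1}\log Z$ converges uniformly to $\varepsilon M\Gamma_\varepsilon+\min H_J+\min H_{J'}$. The means of the last two terms do not depend on $t$. ∎

### B. The results

Consider a sequence of models and weights with $M\to\infty$ and with $\Delta,\lambda$ fixed. By Helly's theorem we may pass to a subsequence along which $q_M(\rho)\to q(\rho)$ for every number $\rho\in[0,1]$. Then $q(1)$ is the limiting self-overlap. We define

$$
q_0=\lim_{\rho\uparrow1}q(\rho).
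$$

**Theorem 2.** *Along any such sequence of the models of Sec. II, the following hold.*

*(i) For every $\delta>0$ there is $\eta>0$ such that, outside a rare event,*

$$
Q(x,y)\ge q_0-\delta\qquad\text{for all }x,y\in\mathcal N_\eta(J).
$$

*(ii) For all $\delta,\eta>0$ there are $\eta',\gamma>0$ such that, outside a rare event, one can find $y^1,\dots,y^n\in\mathcal N_\eta(J)$, with $n=\lceil e^{\gamma M}\rceil$, satisfying*

$$
|Q(y^i,y^j)-q_0|\le\delta\ \ (i\ne j),\qquad|Q(x,y^i)-q_0|\le\delta\ \ \text{for all $i$ and all }x\in\mathcal N_{\eta'}(J).
$$

*(iii) The $\varepsilon$-coupling measures $q_0$:*

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{M\to\infty}\ \mathbb E\,\big|Q(x^*(J),x^\varepsilon)-q_0\big|=0 .
$$

*Proof.* (i) Fix numbers $\rho,\delta\in(0,1)$, and assume first that every $w_a\ge\delta$. Take $t=\lambda^2(1-\rho)$ in Lemma 4. Then

$$
\rho\le\rho_a(t)\le r:=1-t\delta<1 .
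$$

Choose $\varepsilon$ so that (10) holds for this $r$. Lemma 4, (10) and the monotonicity of (2) give, for large $M$,

$$
\mathbb E\Gamma_\varepsilon(J,J)\ge\mathbb E\Gamma_\varepsilon(J,J')\ge q_M(\rho(t))-2\delta\ge q_M(\rho)-2\delta .
$$

By (9), $\Gamma_\varepsilon(J,J)\ge q_M(\rho)-3\delta$ outside a rare event. By (7), all $x,y\in\mathcal N_{\varepsilon\delta/2}(J)$ then satisfy $Q(x,y)\ge q_M(\rho)-4\delta$.

For general weights, replace $w_a$ by $\max(w_a,\delta)$. This changes $Q$ and $q_M$ by at most $\delta$, so the bound holds with $6\delta$. Since $\delta$ is arbitrary and $\rho$ can be taken close to 1, (i) follows.

(ii) We use the construction of [7, 9]. Choose $\rho<1$ with $q(\rho^2)>q_0-\delta/2$ and $4\sqrt{2(1-\rho)}\le\eta$. Let $J^1,\dots,J^n$ be conditionally independent given $J$, each $\rho$-correlated with it, and put $y^i=x^*(J^i)$.

The entries of $J-J^i$ are independent centred Gaussians of variance $2(1-\rho)$. So $\|J-J^i\|\le2\sqrt{2(1-\rho)}$ outside a rare event, and then $y^i\in\mathcal N_\eta(J)$ by (1). Theorem 1 for $(J^i,J^j)$ and for $(J,J^i)$ gives the two overlap estimates, each outside a rare event. There are $O(n^2)$ exceptional events, and their union is rare if $\gamma$ is small.

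(iii) We have $x^\varepsilon\in\mathcal N_{2\varepsilon}(J)$. For small $\varepsilon$, part (i) thus gives $Q(x^*,x^\varepsilon)\ge q_0-\delta$ outside a rare event. Conversely, use (ii) with $\eta=\varepsilon\delta$. Optimality of $x^\varepsilon$ gives

$$
\varepsilon\,Q(x^*,x^\varepsilon)\le e_J(y^1)+\varepsilon\,Q(x^*,y^1)\le\varepsilon(q_0+2\delta)
$$

outside a rare event. ∎

If distance is measured by $q(1)-Q$, the near optimal set thus has diameter $q(1)-q_0$. When this is positive, exponentially many valleys lie at this maximal distance from one another and from the ground state.

The diameter also has a computational meaning. Say that AEU holds if for each $\delta>0$ there is $\eta>0$ such that, with probability tending to 1, every $x\in\mathcal N_\eta(J)$ has $Q(x^*,x)\ge q(1)-\delta$.

**Corollary.** *In the setting of Theorem 2,*

$$
q(1)-q_0=\lim_{\ell\to\infty}\ \lim_{M\to\infty}\ \min_{\deg p_a\le\ell}\ \frac1M\sum_aw_a\,\mathbb E\big(x_a^*(J)-p_a(J)\big)^2,
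$$

*where the $p_a$ are polynomials. Consequently AEU, continuity of $q(\rho)$ at $\rho=1$, and approximability of the ground state by polynomials of bounded degree in this sense are equivalent.*

*Proof.* By (2), $q_M(\rho)=\sum_jc_{M,j}\rho^j$ with nonnegative coefficients of sum at most 1. Convergence on $[0,1)$ forces $c_{M,j}\to c_j$ for each $j$, and $\sum_jc_j=q_0$. The minimum in the statement equals $q_M(1)-\sum_{j\le\ell}c_{M,j}$. By Theorem 2(i) and (ii), AEU holds exactly when $q_0=q(1)$. ∎

### C. The Bethe lattice in zero field

The zero field model of [6] shows that $q_0$ can be nontrivial. Take $(k+1)$-regular graphs with $k\ge2$, and $\lambda_a=w_a=1$ on the edges. Assume that for each $\ell$ the fraction of edges lying on a cycle of length at most $\ell$ tends to zero, as it does for typical random regular graphs. Passing to a further subsequence, let $\phi$ be the limiting mean fraction of edges with $J_ax^*_a<0$.

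**Proposition.** *Under these assumptions, $0<(1-2\phi)^2\le q_0\le1-2\phi<1$. For $k=2$ we have $q_0\le0.88$.*

*Proof.* We use the parity argument of [12, 13]. Apply $x^*(zJ)=zx^*(J)$ to single spin flips. It shows that $\hat x_a(\alpha)\ne0$ only if the edges $b$ with $\alpha_b+\mathbf 1\{b=a\}$ odd form a subgraph with even degrees. If $\alpha_a$ is even, this subgraph contains a cycle through $a$. For $\rho<1$, such terms therefore contribute $o(1)$ to (2).

The remaining terms belong to the part $o_a$ of $x_a^*$ that is odd in $J_a$. Since $x^*_a$ is nondecreasing in $J_a$, we have $o_a\operatorname{sign}J_a\in\{0,1\}$. Hence $\mathbb Eo_a^2=\mathbb E[x_a^*\operatorname{sign}J_a]$, and $q_0\le1-2\phi$.

For the lower bound, apply Cauchy–Schwarz to the positive semidefinite form $M^{-1}\sum_a\mathbb E[f_a(J)g_a(J')]$. It gives

$$
q_M(\rho)\ge\Big(\frac1M\sum_a\mathbb E\big[x_a^*(J)\operatorname{sign}J'_a\big]\Big)^2 .
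$$

Letting $M\to\infty$ and then $\rho\uparrow1$, we get $q_0\ge(1-2\phi)^2$.

Next, $o_a^2=1$ whenever $|J_a|$ exceeds the sum of the other $k$ absolute couplings at one end of $a$. So $\phi<1/2$.

Finally, the $2^M$ sign patterns of $J$ are equally likely, while $|X|\le2^{2M/(k+1)}$. The volume bound for Hamming balls then gives $h_2(\phi)\ge(k-1)/(k+1)$, where $h_2$ is the binary entropy. Thus $\phi>0$, and $\phi>0.06$ when $k=2$. ∎

### D. The Edwards–Anderson model

The $\varepsilon$-coupling experiments of [2, 3] were designed to probe the multiplicity of states in finite dimension. We can now say what they measure when the volume is sent to infinity first. Take the torus $(\mathbb Z/L\mathbb Z)^d$ with nearest neighbour edges, zero field and $\lambda_a=w_a=1$.

An *invariant ground state* is a translation invariant law of a pair $(J,x)$ on the edges of $\mathbb Z^d$ with two properties. The $J_a$ are independent standard Gaussians, and $x$ comes from a spin configuration whose energy no finite set of flips can lower. Subsequential limits of the torus ground states are examples. The conditional law of $x$ given $J$ is the zero temperature metastate [14, 19].

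Put $m_a(J)=\mathbb E[x_a\mid J]$, and let $a_1,\dots,a_d$ be the edges joining the origin to the unit vectors $\mathbf e_1,\dots,\mathbf e_d$.

**Theorem 3.** *For the zero field Gaussian Edwards–Anderson model in any dimension, $q_M(\rho)$ converges as $L\to\infty$, without passing to a subsequence. For every invariant ground state,*

$$
q_0=\frac1d\sum_{i=1}^d\mathbb E\,m_{a_i}(J)^2 .
$$

*In particular, AEU for the link overlap holds if and only if the metastate is almost surely carried by a single pair of opposite ground states.*

*Moreover, let $q\in[q_0,1]$ and $\delta,\eta>0$. With probability tending to 1, some $y\in\mathcal N_\eta(J)$ has $|Q(x^*,y)-q|\le\delta$.*

*Proof.* Take $\rho$-correlated couplings on $\mathbb Z^d$, with $\rho<1$. Given these, draw $x$ and $y$ independently from the metastates of $J$ and $J'$. Identify the edges of the torus with the edges $\{v,v+\mathbf e_i\}$, $v\in\{0,\dots,L-1\}^d$. Restricting the spins to this box gives torus configurations $x^L,y^L$. They agree with $x,y$ except possibly on the $dL^{d-1}$ edges that wrap around.

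Let $B$ be the sum of $|J_a|$ over the edges of $\mathbb Z^d$ leaving the box. By the ground state property, the energy of $x$ inside the box is within $2B$ of its minimum. Adding the wrapping edges, we get $Me_J(x^L)\le4B$. Since $\mathbb EB=O(L^{d-1})$, $e_J(x^L)\to0$ in probability, and likewise $e_{J'}(y^L)\to0$. Theorem 1 now gives

$$
\lim_{L\to\infty}q_M(\rho)=\lim_{L\to\infty}\mathbb E\,Q(x^L,y^L)=\frac1d\sum_i\mathbb E\big[m_{a_i}(J)\,m_{a_i}(J')\big].
$$

By the Hermite expansion, the right side tends to the stated value as $\rho\uparrow1$. This value is 1 exactly when $x$ is a function of $J$.

For the last assertion, take $y^1$ from Theorem 2(ii), with tolerances $\delta/2$ and $\eta/2$. For $0\le j\le L$, let $z^j$ have the spins of $y^1$ in the slab $0\le v_1<j$ and those of $x^*$ elsewhere. Let $\tilde z^j$ be the opposite mixture. At most $2L^{d-1}$ edges leave the slab, so

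$$
e_J(z^j)+e_J(\tilde z^j)\le e_J(y^1)+\frac{8L^{d-1}}{M}\max_a|J_a| .
$$

The last term tends to zero in probability, and $e_J(\tilde z^j)\ge0$. Hence, with probability tending to 1, all the $z^j$ lie in $\mathcal N_\eta(J)$. Their overlaps with $x^*$ run from 1 to $Q(x^*,y^1)$ in steps of size $O(1/L)$. ∎

## V. Positive temperature

Two systems with $\rho$ close to 1 see almost the same couplings in every bounded region. The quantity $q_0$ is thus a finite graph analogue of the two population overlap used in [6] to trace the de Almeida–Thouless line. It keeps its meaning at any fixed temperature $T>0$.

Let $\pi_J$ be the Gibbs measure on $X$, and let $\langle\cdot\rangle_\rho$ denote the average under $\pi_J\otimes\pi_{J'}$. Pass to a subsequence along which $\mathbb E\langle Q\rangle_\rho\to q^T(\rho)$ on $[0,1]$, and put $q_0^T=\lim_{\rho\uparrow1}q^T(\rho)$.

**Theorem 4.** *Along such a sequence of the models of Sec. II, let $\rho<1$ and $\delta>0$. There is $c>0$ such that, for large $M$,*

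$$
\mathbb E\big\langle\mathbf 1\{|Q-q^T(\rho)|>\delta\}\big\rangle_\rho\le e^{-cM},\qquad\mathbb E\big\langle\mathbf 1\{Q<q_0^T-\delta\}\big\rangle_1\le e^{-cM}.
$$

*On the other hand, $M^{-1}\log\langle\mathbf 1\{|Q-q_0^T|\le\delta\}\rangle_1\to0$ in probability.*

So $q_0^T$ is the smallest overlap that two replicas can have at no cost in free energy density. In particular, if $q^T(1)=q_0^T$, then their overlap converges in probability to this constant.

*Proof.* Give each system its own independent family $(\xi_x)_{x\in X}$ of independent standard Gumbel variables, and replace $H_J(x)$ by $H_J(x)-T\xi_x$. We use a classical fact: $\max_x(A_x+\xi_x)$ is a standard Gumbel variable shifted by $\log\sum_xe^{A_x}$, and it is attained at $x$ with probability proportional to $e^{A_x}$. The new ground state is therefore a sample from $\pi_J$. We check the preceding arguments in this setting.

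Lemmas 1 and 4 hold conditionally on the Gumbel variables, and $\Phi$ may now depend on $\xi'$. In Lemma 3, the pairs $(J^i,\xi^i)$ are conditionally independent given $(J,\xi)$, which is all that is used. Formula (2) holds with the Hermite coefficients of the Gibbs mean of $x_a$.

In Lemma 2, the indicator of $\mathcal C\times\mathcal C$ is replaced by $\pi_K(\mathbf 1)\pi_{K'}(\mathbf 1)$. This factor does not involve $D$. Its logarithm is a linear function minus a convex one, so (A) still applies with $\kappa=1/2$.

Only (9) needs a new argument. The variable $\varepsilon M\Gamma_\varepsilon$ is the difference of two variables of the form

$$
U=\min_{x,y}\big[A_{J,J'}(x,y)-T\xi_x-T\xi'_y\big],
$$

where $A$ is $O(\sqrt M)$-Lipschitz in $(J,J')$. Write

$$
U-\mathbb EU=(U-\mathbb E_\xi U)+\mathbb E_\xi(U-\mathbb E_{\xi'}U)+(\mathbb E_{\xi,\xi'}U-\mathbb EU).
$$

As a function of $\xi$ alone, or of $\xi'$ alone, $-U/T$ is a shifted standard Gumbel variable. The first two terms thus have bounded exponential moments at the parameters $\pm1/(2T)$, by Jensen's inequality for the second. The third term is controlled by (A). This proves (9).

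The proof of Theorem 1 now gives the first bound. The proof of Theorem 2(i) gives the second, where at $t=0$ the two systems share $J$ but keep independent Gumbel variables.

For the last claim, note that $\pi_J(y)\ge e^{-2M\|J-J'\|/T}\pi_{J'}(y)$. For $\rho$ close to 1, the first bound shows that $\langle\mathbf 1\{|Q-q_0^T|\le\delta\}\rangle_\rho\ge1/2$ with probability tending to 1. Hence, with probability tending to 1,

$$
0\ge\frac1M\log\big\langle\mathbf 1\{|Q-q_0^T|\le\delta\}\big\rangle_1\ge-\frac{4\sqrt{2(1-\rho)}}{T}-\frac{\log2}M .
$$

Now let $\rho\uparrow1$. ∎

## VI. Conclusions and perspectives

For centred Gaussian disorder and bounded connectivity, the response to an infinitesimal repulsive $\varepsilon$-coupling has an exact meaning in every phase. It is the diameter of the near optimal set. It equals the jump of the chaos curve $q(\rho)$ at $\rho=1$, and also the part of the ground state that polynomials of bounded degree cannot predict. For the Edwards–Anderson model it vanishes precisely when the ground state metastate is trivial. We do not decide in which dimensions this happens.

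Several questions remain. The iteration of Sec. III C gives no useful relation between $\eta$ and $\delta$, so it does not determine the exponent with which the energy grows below $q_0$. Nor does it give the size of a single cluster.

A uniform field needs a further assumption on the graph. For instance, an isolated edge with $J<-h$ in a uniform field $h>0$ has two opposite ground states. On such edges the repulsion produces site overlap $-1$, while independent tie breaking produces 0 on average. Whether Theorem 2 holds in a uniform field on random regular graphs is left open.

Finally, bounded connectivity entered the proof of Theorem 2 only through Lemma 2, and so did gauge symmetry. A version of that weak correlation estimate for Gaussian weighted satisfiability or colouring would open the way to the problems proposed in [6].

## References

1. D. Aldous, Random Struct. Algorithms **18**, 381 (2001).
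2. M. Palassini and A. P. Young, Phys. Rev. Lett. **85**, 3017 (2000).
3. E. Marinari and G. Parisi, Phys. Rev. Lett. **86**, 3887 (2001).
4. S. Franz and G. Parisi, *Non trivial overlap distributions at zero temperature*, arXiv:cond-mat/0006188.
5. D. Aldous and A. G. Percus, *Scaling and universality in continuous length combinatorial optimization*, arXiv:cond-mat/0301035.
6. A. Pagnani, G. Parisi and M. Ratiéville, *Near optimal configurations in mean field disordered systems*, arXiv:cond-mat/0307250.
7. S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
8. J. Ding, R. Eldan and A. Zhai, Ann. Probab. **43**, 3468 (2015).
9. W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat. Fields **171**, 53 (2018).
10. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011), Chap. 14.
11. W.-K. Chen and D. Panchenko, Ann. Appl. Probab. **28**, 1356 (2018).
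12. S. Chatterjee, *Spin glass phase at zero temperature in the Edwards–Anderson model*, arXiv:2301.04112.
13. W.-K. Chen, H. Kim and A. Sen, *Disorder chaos in short-range, diluted, and Lévy spin glasses*, arXiv:2404.09409.
14. L.-P. Arguin, C. M. Newman and D. L. Stein, *A relation between disorder chaos and incongruent states in spin glasses on $\mathbb Z^d$*, arXiv:1803.02308.
15. R. Eldan, *A simple approach to chaos for $p$-spin models*, arXiv:2004.14885.
16. *The local overlap law for the Edwards–Anderson model in high dimension*, arXiv:2612.47098.
17. S. G. Bobkov and M. Ledoux, Geom. Funct. Anal. **10**, 1028 (2000); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
18. H. Föllmer, J. Funct. Anal. **46**, 387 (1982); H.-O. Georgii, *Gibbs Measures and Phase Transitions* (de Gruyter, 1988), Chap. 8.
19. M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).
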